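# Necessary and Sufficient Conditions for the Convergence Rate of Sieve Estimates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence rate of a sieve estimate is usually bounded through the means, variances, entropy and upper tails of the criterion differences. We show that conditions of this kind are also necessary, once they are imposed on a class of upper brackets for the differences. The rate is required to hold for every estimate that fits the data nearly as well as a reference point. The criterion may be unbounded and nonconcave, and the sieve is arbitrary. For a fixed parameter space we obtain an equivalence; for a growing sieve, the two directions differ by a bounded factor in the sample size. The proof rests on a converse to one-sided bracketing inequalities whose leading constant is arbitrarily close to one. As applications, we show that the rates of Shen and Wong cannot be improved in any model with matching local entropy, and that rates survive data-dependent reweighting.

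*Key words and phrases.* Convergence rate, method of sieves, bracketing, one-sided empirical process, generic chaining.

## 1. Introduction.

This paper determines when a sieve estimate converges at a given rate.

Let $Y_1,Y_2,\ldots$ be independent with law $P$ on $\mathcal Y$, let $P_n$ be the empirical measure and write $Pf=\int f\,dP$. Given a criterion $l(\theta,y)$ and a sieve $\Theta_n$, a sieve estimate nearly maximizes $L_n(\theta)=P_nl(\theta,\cdot)$ over $\Theta_n$. Fix a reference point $\theta_n\in\Theta_n$, usually the sieve approximation to the true parameter, and put
$$K_n(\theta)=P\big(l(\theta_n,\cdot)-l(\theta,\cdot)\big).$$
An estimate that comes within $\eta_n$ of the maximum satisfies
$$L_n(\hat\theta_n)\ge L_n(\theta_n)-\eta_n.\tag{1.1}$$
The general rate theorems use nothing else about the estimate. Accordingly, we say that the sieve *has rate* $\delta_n>0$ if
$$K_n(\hat\theta_n)_+=O_{\mathbb P}(\delta_n+\eta_n)\tag{1.2}$$
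for all estimates $\hat\theta_n\in\Theta_n$ and all tolerances $\eta_n\ge0$, possibly random, that satisfy (1.1).

Shen and Wong (1994) bounded the rate by means of four conditions, on the means, variances, bracketing entropy and upper tails of the criterion differences. They expressed the belief that these were nearly minimal, and they left open whether the resulting rate is optimal. Other sufficient conditions are due to Birgé and Massart (1993), Wong and Shen (1995), Bartlett and Mendelson (2006), Giné and Koltchinskii (2006), Mendelson (2015), Han and Wellner (2019) and Kuchibhotla and Patra (2022), among others. Sharpness is usually shown by examples. Characterizations that hold model by model are known for special problems, such as consistency of least squares [van de Geer and Wegkamp (1996)] and Gaussian least squares on a convex set [Chatterjee (2014)].

Two earlier results come closest to ours. Vapnik and Chervonenkis (1991) characterized the consistency of empirical risk minimization for bounded losses, through a one-sided approximation of small random entropy. Their theorem is qualitative. The decomposition theorem of Bednorz and Martynek (2022) and Talagrand [(2021), Theorem 6.8.3] describes $\mathbb E\sup_f|(P_n-P)f|$, up to a universal factor, by chaining and a positive process. Park and Pham (2024) describe the positive part.

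The decomposition theorem does not determine rates, for two reasons. First, only upward deviations of the criterion matter, and the downward ones may be arbitrarily large. Second, no constant factor can be spared. A criterion difference divided by $K_n(\theta)$ has mean $-1$, and the question is whether its upward deviations stay below 1. They can do so while remaining close to 1 at every sample size (Example 3).

We show that every bound on upward deviations can be recovered, within a factor $1+\kappa$, from a deterministic class of upper brackets of small entropy (Theorem 2). It follows that four conditions parallel to those of Shen and Wong are necessary and sufficient for (1.2) (Theorem 1). The brackets are obtained by duality, and we give no algorithm for finding them.

The proof uses the theorem of Bednorz and Latała (2014) and the decomposition theorem. It also borrows several ideas. These are the relative entropy form of chaining [Audibert and Bousquet (2007)], the passage from widths to mutual information [Liu (2025); see also Liu and Zadik (2026)], the second moment proof of the spread lemma [Mossel, Niles-Weed, Sun and Zadik (2022)] and duality as used in transference [Conlon and Gowers (2016)]. The main new step is the coupling in Theorem 3.

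Section 2 states the results, Section 3 gives three examples and Section 4 contains the proofs.

## 2. Main results.

### 2.1. *Convergence rates.*

Sieves and function classes are taken to be countable, and criterion differences to be integrable. The letter $C$ denotes a universal constant whose value may change.

For a finite class $\mathcal U$ of bounded functions and a metric $d$, Talagrand's functional is
$$\gamma_a(\mathcal U,d)=\inf\max_{u\in\mathcal U}\sum_{k\ge0}2^{k/a}\operatorname{diam}A_k(u).$$
The infimum is over nested partitions of $\mathcal U$ with one cell for $k=0$ and at most $2^{2^k}$ cells for $k\ge1$, and $A_k(u)$ is the cell containing $u$. Put
$$\mathcal J_m(\mathcal U)=m^{-1/2}\gamma_2(\mathcal U,L_2(P))+m^{-1}\gamma_1(\mathcal U,L_\infty).$$
This is the sharp form of the entropy integral associated with Bernstein's inequality.

The normalized criterion differences are
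$$\mathcal F_n(s)=\Big\{\frac{l(\theta,\cdot)-l(\theta_n,\cdot)}{K_n(\theta)}:\ \theta\in\Theta_n,\ K_n(\theta)\ge s\Big\}.$$
We say that a class $\mathcal F$ *satisfies Conditions* B1–B4 *with* $(c,\varepsilon,m)$ if some finite nonrandom class $\mathcal U$ has the following properties.

CONDITION B1. $Pu\le-c$ for all $u\in\mathcal U$.

CONDITION B2. $Pu^2\le\varepsilon^2m$ and $\|u\|_\infty\le\varepsilon m$ for all $u\in\mathcal U$.

CONDITION B3. $\mathcal J_m(\mathcal U)\le\varepsilon$.

CONDITION B4. $\mathbb P\big(\sup_{f\in\mathcal F}\min_{u\in\mathcal U}P_m(f-u)_+>\varepsilon\big)\le\varepsilon$.

Condition B1 asks the brackets to retain a fixed fraction of the negative mean. Conditions B2 and B3 control their variances and entropy. Condition B4 says that they lie above the criterion differences on the sample, apart from a small average excess. It holds, for instance, if each $f$ lies below some $u$ outside a common set of probability $\varepsilon/m$. That is the combination of bracketing and upper truncation used by Shen and Wong.

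For necessity we make one assumption, which concerns one function at a time:
$$\lim_{D\to\infty}\limsup_{n\to\infty}\ \sup_{f\in\mathcal F_n(D\delta_n)}P\min\big\{(f+1)^2/n,\ |f+1|\big\}=0.\tag{2.1}$$
It holds if the criterion difference at $\theta$ has variance at most $AK_n(\theta)^b$ whenever $K_n(\theta)\ge\delta_n$, where $b<2$ and $n\delta_n^{2-b}\ge1$.

**THEOREM 1.** (a) *Suppose there is $c>0$ such that, for every $\varepsilon>0$, some $D$ makes $\mathcal F_n(D\delta_n)$ satisfy Conditions* B1–B4 *with $(c,\varepsilon,n)$ for all large $n$. Then the sieve has rate $\delta_n$.*

(b) *Suppose the sieve has rate $\delta_n$ and* (2.1) *holds. Then there is $c>0$ with the following property. For every $\varepsilon>0$ there are $D$ and $M$ such that $\mathcal F_n(D\delta_n)$ satisfies Conditions* B1–B4 *with $(c,\varepsilon,m)$ for all large $n$ and all $Mn\le m\le2Mn$. Moreover, $\mathcal U$ can be chosen so that each member of $\mathcal F_n(D\delta_n)$ is within $L_1(P)$-distance 2 of it.*

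**COROLLARY 1.** *Let $\Theta_n$ and $\theta_n$ be independent of $n$. Assume* (2.1), *and assume that $\delta_{\lfloor n/M\rfloor}=O(\delta_n)$ for every $M$. Then the condition in Theorem* 1(a) *is necessary and sufficient for the rate $\delta_n$.*

REMARK 1. Conditions B1–B4 with sample size $m$ control the estimate based on $m$ observations. Thus, for a growing sieve, the two parts of Theorem 1 differ only by the factor $M$. This factor is polynomial in $1/(c\varepsilon)$ and does not otherwise depend on the model.

REMARK 2. Property (1.2) asks that the rate hold for approximate maximizers over every subset of the sieve that contains $\theta_n$, including subsets chosen from the data. The exact maximizer over one particular set may converge faster, and we do not characterize its rate.

REMARK 3. Under Condition C1 of Shen and Wong, (1.2) gives a rate in their distance $\rho$, with the usual additional term for the approximation error.

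### 2.2. *Upper brackets.*

Part (b) is derived from the following result on empirical processes.

**THEOREM 2.** *Let $\mathcal F$ be a class of integrable functions with mean zero, and suppose that $\mathbb E\sup_fP_nf\le S$, where $0<S<\infty$. Let $0<\kappa<1$ and $m\ge(2/\kappa)^Cn$. Then there is a finite class $\mathcal U$ of bounded functions such that*
$$\max_{u\in\mathcal U}Pu\le(1+\kappa)S,\qquad\mathcal J_m(\mathcal U)\le\kappa S,\qquad\mathbb E\sup_{f\in\mathcal F}\min_{u\in\mathcal U}P_m(f-u)_+\le\kappa S.\tag{2.2}$$
*Also, $\min_uP(f-u)_+\le C\kappa S$ for every $f\in\mathcal F$.*

REMARK 4. By chaining, (2.2) implies $\mathbb E\sup_fP_mf\le(1+C\kappa)S$. So every valid bound on upward deviations has a bracketing proof that loses almost nothing, once the sample size is multiplied by a constant. The bracket assigned to $f$ may depend on the sample, but the class $\mathcal U$ does not.

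The idea of the proof is as follows. If no such class exists, duality produces a reweighting of the $m$ observations that obeys Bernstein's inequality, yet gives a randomly chosen $f$ an average above $(1+\kappa)S$. We imitate this reweighted sample by a smaller independent sample, which contradicts the definition of $S$.

## 3. Examples.

**EXAMPLE 1** (Optimality of the Shen–Wong rates). Consider a fixed parameter space, and drop the index $n$ from $K_n$ and $\mathcal F_n$. Suppose the criterion differences have variances at most $AK(\theta)$. For entropy of order $\epsilon^{-r}$, the bounds of Shen and Wong correspond to $\delta_n=n^{-2/(2+r)}$ when $r<2$ and to $\delta_n=n^{-1/r}$ when $r>2$.

Suppose this order of entropy is attained locally in $L_1(P)$. That is, for some $a>0$, all small $s$ and all $\epsilon\le as^{1/2}$, the class $s\mathcal F(s)$ contains $\exp(a\epsilon^{-r})$ functions at mutual distance at least $\epsilon$. (This class includes the criterion differences with $K(\theta)=s$.) We claim that every rate satisfies
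$$\delta_n\gtrsim\max\big(n^{-2/(2+r)},\,n^{-1/r}\big).$$

We may assume $\delta_n\ge1/n$, so that (2.1) holds. Apply Theorem 1(b) with $\varepsilon=1$, and put $s=D\delta_n$. If $w\ge8$, functions in $\mathcal F(s)$ that are $w$ apart have brackets that are $w/2$ apart. By Condition B3, the logarithm of the size of such a family is at most $C(1+Mn/w^2)$. Hence
$$a\epsilon^{-r}\le C(1+Mns^2/\epsilon^2)\qquad\text{for }8s\le\epsilon\le as^{1/2}.$$
The two endpoints give the claim. Thus the slow rate for $r>2$, in the sense of (1.2), occurs in every such model.

**EXAMPLE 2** (Selected and reweighted samples). In the setting of Corollary 1, replace $P_n$ in the criterion by $P_n^w=n^{-1}\sum_iw_i\delta_{Y_i}$. The weights $w_i\in[0,L]$ may depend on the data and on each other. Assume only that, for some $a>0$, each fixed bounded $g$ satisfies
$$\mathbb P\big(|P_n^wg-Pg|>s\big)\le2\exp\big(-an\min\{s^2/Pg^2,\ s/\|g\|_\infty\}\big).$$
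This covers inverse probability weighting under negatively associated designs with inclusion probabilities at least $1/L$.

Then every rate for the unweighted criterion is a rate for the weighted one. Indeed, Corollary 1 supplies brackets, and
$$P_n^wf\le P_n^wu+L\,P_n(f-u)_+.$$
The proof of Theorem 1(a) now applies to $P_n^w$. It does not matter how the original rate was established.

**EXAMPLE 3** (The role of the leading constant). Let $P$ be uniform on $[0,1]$, let $l(\theta_0,\cdot)=0$ and fix $1/2<a<1$. The other parameters are the finite unions $A$ of rational intervals in $[0,1/2]$, with $l(A,\cdot)=1_A-a$.

Since $L_n(A)\le P_n[0,1/2]-a$, every positive sequence is a rate. Yet the $L_2$-entropy is infinite at small scales, and the normalized differences satisfy $\mathbb E\sup_f(P_m-P)f\ge1/(2a)$ for all $m$. A bound that loses a factor $2a$ therefore cannot even prove consistency, and $2a$ may be arbitrarily close to 1. Conditions B1–B4 hold with finitely many positive multiples of $1_{[0,1/2]}-a$.

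## 4. Technical proofs.

We write $\mathrm{KL}$ for relative entropy and $I$ for mutual information, and we often use
$$\mathbb E_\rho\psi\le\mathrm{KL}(\rho\|\rho_0)+\log\mathbb E_{\rho_0}e^\psi.\tag{4.1}$$
Three published results are needed.

**(F1)** [Talagrand (2021), Section 4.5.] Suppose a process $(X_u)_{u\in\mathcal U}$ satisfies
$$\mathbb P(|X_u-X_{u'}|>s)\le2\exp\big(-am\min\{s^2/P(u-u')^2,\ s/\|u-u'\|_\infty\}\big).$$
Then $\mathbb E\max_{u,u'}|X_u-X_{u'}|\le C(a)\mathcal J_m(\mathcal U)$. This applies to $X_u=(P_m-P)u$ with a universal $a$.

**(F2)** [Bednorz and Martynek (2022); Talagrand (2021), Theorem 6.8.3.] Let $\mathcal G$ be a finite class of bounded mean zero functions with $\mathbb E\max_g|P_mg|\le s$. Then $\mathcal G\subset\mathcal G_1+\mathcal G_2$ for finite classes with $\mathcal J_m(\mathcal G_1)\le Cs$ and $\mathbb E\max_{\mathcal G_2}P_m|g|\le Cs$.

**(F3)** [Bednorz and Latała (2014), Theorem 1.1, with the majorizing measure theorem.] Let $T\subset\mathbb R^d$ be finite, and let $b(T)=\mathbb E\max_{t\in T}\sum_i\epsilon_it_i$ for independent random signs $\epsilon_i$. There are sets $G_k$ of at most $2^{2^k}$ points such that each $t\in T$ splits as $t'+t''$ with
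$$\sum_{k\ge0}2^{k/2}\operatorname{dist}_2(t',G_k)+\|t''\|_1\le Cb(T).$$

Until the proof of Theorem 2, $\mathcal Y$ is finite and $P$ charges every point.

A *chain* for a finite family of functions $(u_z)$ consists of finitely many numbers $b_j>0$ and finitely supported distributions $\rho_{jz}\ll\Pi_j$ on functions with $|g|\le b_j$. We require that $u_z-\sum_j\int g\,d\rho_{jz}$ be a constant function for each $z$. The *cost* of the chain is
$$\Gamma_m(z)=\sum_j\Big\{b_j^{-1}\!\int Pg^2\,d\rho_{jz}+b_jm^{-1}\mathrm{KL}(\rho_{jz}\|\Pi_j)\Big\}.$$
Since $e^x\le1+x+x^2$ for $x\le1$, (4.1) and Jensen's inequality give, for either sign,
$$\mathbb E\max_z\big[\pm(P_m-P)u_z-\Gamma_m(z)\big]\le0.\tag{4.2}$$
If the constants vanish, (4.2) also holds with $P_m$ replaced by $N/m$, where $N$ is a Poisson process of intensity $mP$ and $m>0$ is real.

We record three elementary properties.

- Chains can be concatenated and rescaled, and the cost is additive and homogeneous under these operations.
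- For $m\ge n$, multiplying each $b_j$ by $(m/n)^{1/2}$ turns a cost $\Gamma_n$ into the cost $\Gamma_m=(n/m)^{1/2}\Gamma_n$.
- If $Z$ is random and $\rho_{jz}$, $\Pi_j$ are the conditional and marginal laws of a random function $g_j$, then
$$\mathbb E\Gamma_m(Z)=\sum_j\big\{b_j^{-1}\mathbb EPg_j^2+b_jm^{-1}I(Z;g_j)\big\}.\tag{4.3}$$

**LEMMA 1.** *Let $\mathcal F$ be a finite class as in Theorem 2, and let $f$ be a random element of it. There is a family $(h_f)$, having a chain with vanishing constants, such that*
$$\mathbb E\Gamma_n(f)+\mathbb EP|f-h_f|\le CS.$$

PROOF. For $\tau>0$ and $x\in\mathcal Y^n$, put
$$\phi_\tau(h)=nP\min(h^2/\tau^2,1),\qquad\phi_\tau^x(h)=\sum_i\min(h(x_i)^2/\tau^2,1).$$
Let $\Phi(\tau)=\inf_g\{I(f;g)+\mathbb E\phi_\tau(f-g)\}$, the infimum being over finitely valued random functions $g$. Define $\Phi_x(\tau)$ in the same way with $\phi^x_\tau$, viewing $f$ and $g$ as vectors in $\mathbb R^n$.

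*Step 1: a fixed sample.* Let
$$\bar f(x)=\mathbb E_f\sum_if(x_i),\qquad B(x)=\mathbb E_\epsilon\max_{f\in\mathcal F}\sum_i(1+\epsilon_i)f(x_i)-\bar f(x)+nS.$$
If $X\sim P^n$, Jensen's inequality gives $\mathbb EB(X)\le3nS$.

Let $t\in\mathbb R^{nq}$ list the values on $x$ of $q$ independent copies of $f$. Let $T$ be the set of its possible values whose coordinates sum to at least $q(\bar f(x)-nS)$. Then $\mathbb P(t\in T)\to1$ as $q\to\infty$, and $b(T)\le qB(x)$.

Apply (F3), and write $d_k=\operatorname{dist}_2(t',G_k)$. For $t\in T$, let $k_*$ be the least $k$ with $d_k\le2^{k/2}\tau$, and encode $t$ by the point of $G_{k_*}$ nearest to $t'$. Encode any other $t$ by itself. The code has entropy at most $C\,\mathbb E2^{k_*}1_T+o(q)$. On $T$, its distortion is at most $2^{k_*+1}+2\sum_i\min(t_i''^2/\tau^2,1)$. Since the copies are independent, their mutual informations with the corresponding blocks of the code sum to at most its entropy. Therefore
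$$q\Phi_x(\tau)\le o(q)+C\,\mathbb E\,1_T\Big[\sum_k2^k1\{d_k>2^{k/2}\tau\}+\sum_i\min(t_i''^2/\tau^2,1)\Big],$$
uniformly in $\tau$. The bracket has integral $\sum_k2^{k/2}d_k+2\|t''\|_1\le CqB(x)$ over $\tau>0$. Integrate over a bounded interval, let $q\to\infty$ and then enlarge the interval. This gives $\int_0^\infty\Phi_x\,d\tau\le CB(x)$.

*Step 2: the population.* Take $X\sim P^n$ independent of $f$, and choose $g$ nearly optimal for $\Phi_X(\tau)$. Let $f'$ be a conditionally independent copy of $f$ given $(g,X)$. Then $f'$ is independent of $X$, and $\mathbb E\phi^X_\tau(f-f')\le4\mathbb E\phi_\tau^X(f-g)$.

The relative entropy of $(f,f',X)$ from the product of its marginals is $I(f;f'\mid X)\le I(f;g\mid X)$, and it bounds $I(f;f')$. For fixed $h$ we have $\mathbb Ee^{-\phi_\tau^X(h)}\le e^{-\phi_\tau(h)/2}$. So (4.1) yields
$$\mathbb E\phi_\tau(f-f')\le2\mathbb E\phi_\tau^X(f-f')+2I(f;g\mid X).$$
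Hence $\Phi(\tau)\le8\mathbb E\Phi_X(\tau)$. As $\Phi$ is nonincreasing, $\sum_{j\in\mathbb Z}2^j\Phi(2^j)\le CnS$.

*Step 3: the chain.* Take $J$ large. For $|j|<J$, choose $f_j$ nearly optimal for $\Phi(2^j)$, independently given $f$. Put $f_J=0$ and $f_{-J}=f$. Then $a_j=I(f;f_j)+\mathbb E\phi_{2^j}(f-f_j)$ satisfies $\sum_j2^ja_j\le CnS$, because the two end terms vanish as $J\to\infty$.

For $-J<j\le J$, let $g_j$ be $f_{j-1}-f_j$ clipped to $[-2^j,2^j]$, and put $h_f=\mathbb E(\sum_jg_j\mid f)$. By (4.3) with $b_j=2^j$,
$$n\,\mathbb E\Gamma_n(f)\le3\sum_j2^j(a_j+a_{j-1})\le CnS.$$

At a point $y$, let $i$ be the largest index with $|f-f_i|>2^{i-1}$. If there is none, no clipping occurs and $\sum_jg_j=f$. Otherwise $i<J$. The terms with $j\ge i+2$ are then unclipped and sum to $f_{i+1}$, and the others total at most $2^{i+2}$ in absolute value. Thus
$$\Big|f-\sum_jg_j\Big|\le5\sum_j2^j1\{|f-f_j|>2^{j-1}\}.$$
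It follows that $n\,\mathbb EP|f-h_f|\le20\sum_j2^ja_j$. □

The remainder $f-h_f$ is of the same order as $S$, so it must be handled without loss. The next theorem does this.

**THEOREM 3** (Coupling with a Poisson sample). *Let $\mu$ be a strictly positive measure on $\mathcal Y$, let $L\ge1$ and let $0<\kappa<1$. Let a finitely valued random element $Z$ determine a function $t$, finitely many points $X_i\in\mathcal Y$ and weights $p_i\in[0,\zeta]$. Put $\nu=\sum_ip_i\delta_{X_i}$. Suppose that*
$$\mathbb E\sum_{i_1,\ldots,i_q\ \mathrm{distinct}}\ \prod_{a=1}^qp_{i_a}1\{X_{i_a}=y_a\}\le\prod_{a=1}^qL\mu(y_a)\tag{4.4}$$
*for all $q\ge1$ and $y_1,\ldots,y_q$. Suppose also that every random set $V\subset\mathcal Y$, jointly distributed with $Z$, satisfies*
$$|\mathbb E\nu(V)-\mathbb E\mu(V)|\le\zeta\big(\mathbb E\mu(V)+I(Z;V)\big).\tag{4.5}$$
*If $\zeta\le(\kappa/2L)^C$, then $Z$ can be coupled with a Poisson process $N$ of intensity $\mu$ so that*
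$$\mathbb EN(t)\ge(1-\kappa)\mathbb E\nu(t_+)-\min\{\mathbb E\nu(t_-),\mathbb E\mu(t_-)\}-\kappa\,\mathbb E\mu(t_-).\tag{4.6}$$

We first construct one coupling for each level of $|t|$, and then study these couplings in three lemmas. It suffices to prove (4.6) with $C\kappa$ in place of $\kappa$, for $\kappa\le1/4$. Put $\eta=\kappa^3$ and $\xi=c_0\eta^3/L$, where $c_0$ is a small universal constant. Let $R$ be the least even integer above $\xi^{-2}$, and assume $\zeta\le\xi/R$.

*Levels.* Let $\tau_j=(1-\kappa)^j\tau_0$, with $\tau_2$ larger than all values of $|t|$, and let $w_j=\kappa\tau_j$. Define
$$A_j=\{t\ge\tau_j\},\quad B_j=\{t\le-\tau_{j+2}\},\quad\sigma_j=1_{A_j}-1_{B_j},\quad\beta_j=\mathbb E\mu(B_j).$$
For $J$ large, the function $t'=\sum_{j=0}^Jw_j\sigma_j$ satisfies
$$(1-2\kappa)t_+\le t'_+\le t_+,\qquad t_-\le t'_-\le(1-\kappa)^{-2}t_-.\tag{4.7}$$

*Active points.* For each $j$, choose the conditional law of a random set $D_j$ given $Z$ so as to maximize
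$$\mathbb E\mu(D\cap B_j)-\kappa\,\mathbb E\mu(D)-\xi I(Z;D).$$
Put $Z^+=(Z,D_0,\ldots,D_J)$. Comparison with the empty set gives $\kappa\mathbb E\mu(D_j)+\xi I(Z;D_j)\le\beta_j$. Hence $\mathbb E\nu(D_j)\le3\beta_j/\kappa$, by (4.5). For any random set $V$, comparison with $D_j\cup V$ gives
$$\mathbb E\mu\big((V\cap B_j)\setminus D_j\big)\le\kappa\,\mathbb E\mu(V)+\xi I(Z^+;V).$$
Now apply (4.5) to $V\cap D_j$, whose mutual information with $Z$ is at most $\beta_j/\xi+I(Z^+;V)$. We obtain
$$\mathbb E\mu(V\cap B_j)\le\mathbb E\nu(V\cap D_j)+2\kappa\,\mathbb E\mu(V)+2\xi\big(I(Z^+;V)+\beta_j\big).\tag{4.8}$$

Let $p_{ij}=p_i1\{X_i\in A_j\cup D_0\cup\cdots\cup D_j\}$, and put
$$\nu_j=\sum_ip_{ij}\delta_{X_i},\qquad k_j=\mathbb E\nu_j(\mathcal Y)+\beta_j.$$
These quantities increase with $j$ and vanish at $j=0$. Since $\sum_{j\ge i}w_j\le w_i/\kappa$,
$$\sum_jw_jk_j\le C\kappa^{-2}\,\mathbb E\big[\nu(t_+)+\mu(t_-)\big].\tag{4.9}$$

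*Couplings.* A configuration $\omega$ consists of disjoint index sets $S^1,\ldots,S^R$ and counting measures $N^1,\ldots,N^R$. We say that the indices in $S^r$ have color $r$. Let $\mathrm{Po}$ be the probability mass function of the Poisson process of intensity $\mu$, extended by zero to signed measures that are not positive. Define
$$G_j(Z^+,\omega)=\prod_{r=1}^R\Big\{\mathrm{Po}\Big(N^r-\sum_{i\in S^r}\delta_{X_i}\Big)\prod_{i\in S^r}p_{ij}\Big\}.$$
Dividing by the total mass $\prod_i(1+Rp_{ij})$ gives the *reference law* of $\omega$ given $Z^+$. Under this law the indices are colored independently, and $N^r$ is an independent Poisson process plus the points of color $r$.

Call a law $\rho$ of $(Z^+,\omega)$ *feasible* if $Z^+$ has its given law and each $N^r$ is marginally Poisson with intensity $\mu$. Put
$$H_j(\rho)=\frac1R\,\mathbb E_\rho\log\frac{\rho(\omega\mid Z^+)}{G_j(Z^+,\omega)},\qquad s_j=\sum_{i<j}w_i\sigma_i+\eta w_j\sigma_j,\qquad T_j=\eta^3\tau_j,$$
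and
$$\Psi_j=\max_{\rho\text{ feasible}}\Big\{\frac1R\sum_r\mathbb E_\rho N^r(s_j)-T_jH_j(\rho)\Big\}.\tag{4.10}$$
The feasible set is convex and compact in total variation. The objective is upper semicontinuous and strictly concave. It is finite at the independent coupling that uses no colors. So the maximizer $\rho_j$ is unique, and hence symmetric in the colors.

Write $\mathbb E_j$ for expectation under $\rho_j$. Put $N=N^1$, $H_j=H_j(\rho_j)$ and $\ell_j=H_j+2k_j$. The relative entropy of $\rho_j$ from the reference law is at most $R(H_j+k_j)$. Consequently,
$$H_j\ge-k_j,\qquad k_j\le\ell_j,\qquad\mathrm{KL}(\rho_j\|\text{reference})\le R\ell_j.\tag{4.11}$$
By (4.1), the expected number of colored indices is at most $3R\ell_j$. If $\tilde\nu$ denotes the part of $\nu_j$ carried by uncolored indices, then
$$\mathbb E_j(\nu_j-\tilde\nu)(\mathcal Y)\le3\zeta R\ell_j\le3\xi\ell_j.\tag{4.12}$$
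Finally, $e^{s_j/T_j}$ is at least $\eta^{-2}$ on $A_j$, at most $\eta^2$ on $B_j$ and equal to 1 elsewhere.

In Lemmas 2–4 the level $j$ is fixed and omitted from the notation, except in $\nu_j$.

**LEMMA 2.** *Let $\lambda=1+d\tilde\nu/d\mu$. For every set $F$ determined by $Z^+$,*
$$\mathbb EN(F)=\mathbb E\int\frac{\mathbb E(1_F\lambda e^{s/T}\mid N)}{\mathbb E(\lambda e^{s/T}\mid N)}\,d\mu.\tag{4.13}$$

PROOF. Let $h=(Z^+,(S^r,N^r)_{r\ge2})$. Write a state as $(h,S,\mathbf n)$, where $\mathbf n$ is the value of $N$, and consider only $h$ of positive probability. Moving equal masses from $(h,S_1,\mathbf n')$ and $(h',S_2,\mathbf n)$ to $(h,S_3,\mathbf n)$ and $(h',S_4,\mathbf n')$ preserves feasibility. The choice $S_4=\varnothing$ always has $G>0$.

Since $x\log x$ has slope $-\infty$ at zero, these moves show that $\rho>0$ wherever $G>0$. Their first order conditions then give the product form familiar from Csiszár (1975):
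$$\rho(h,S,\mathbf n)=a(h)\,b(\mathbf n)\,G(h,S,\mathbf n)\,e^{\mathbf n(s)/T}.$$
Classify the points at $y$ according to whether they are Poisson points or colored points. This gives
$$(\mathbf n(y)+1)\sum_SG(h,S,\mathbf n+\delta_y)=\sum_SG(h,S,\mathbf n)\big(\mu(y)+\tilde\nu(y)\big).$$
Hence $\mathbb P(y\in F\mid N=\mathbf n+\delta_y)$ equals the ratio in (4.13), evaluated at $y$ and $N=\mathbf n$. Now sum over $y$ and $\mathbf n$, using $(\mathbf n(y)+1)\mathrm{Po}(\mathbf n+\delta_y)=\mu(y)\mathrm{Po}(\mathbf n)$. □

We cannot usefully apply (4.5) to sets computed from $N$, since $I(Z;N)$ may be arbitrarily large. The next lemma provides a substitute for $N$.

**LEMMA 3.** *There is $N^*$, with the same law as $N$, such that $I(Z^+;N^*)\le CL\ell$ and the following holds. If $V=V(N)$ is a set with $\mathbb E\mu(V)\le2\ell$, and $V^*=V(N^*)$, then*
$$|\mathbb E\tilde\nu(V)-\mathbb E\tilde\nu(V^*)|+|\mathbb E\mu(B\cap V)-\mathbb E\mu(B\cap V^*)|\le CL\xi\ell.$$

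PROOF. Given $(Z^+,\omega)$, independently give each uncolored index $i$ one of $R$ new colors, each with probability $p_{ij}$, or leave it uncolored. Let $W^r$ be a fresh Poisson process of intensity $\mu$ plus the points of the $r$th new color. Let $\tilde W^r$ be a fresh Poisson process of intensity $(1+1_B)\mu$.

Extend the reference law in the same way, but with intensity $\mu$ for $\tilde W^r$, and call the result $\rho_0$. The actual law has relative entropy at most $2R\ell$ from $\rho_0$. The total number $\chi$ of colored indices has mean at most $4R\ell$.

*Step 1: the $3R$ processes are nearly independent.* Let $\mathbf N$ be the collection of these processes, indexed by $c$. Let $a_{cy}$ count the colored points that process $c$ receives at $y$. Under $\rho_0$, the density of $\mathbf N$ with respect to $\mathrm{Po}^{\otimes3R}$ is
$$\Lambda(\mathbf n)=\mathbb E_{\rho_0}\prod_{c,y}(\mathbf n^c(y))_{a_{cy}}\,\mu(y)^{-a_{cy}},$$
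where $(x)_a$ is the falling factorial. If $U$ is Poisson with mean $u$, Vandermonde's identity gives
$$u^{-a}\,\mathbb E(U+b)_a=\sum_i\binom bi(a)_i\,u^{-i}.$$
By (4.4), $\mathbb E_{\rho_0}\prod(a_{cy})_{i_{cy}}\le\prod(L\mu(y))^{i_{cy}}$. Together, these facts give
$$\mathbb E_{\rho_0}\big(\Lambda(\mathbf N)\mid Z^+,\text{ colors}\big)\le(1+L)^\chi.$$
Apply (4.1) to $\log\Lambda(\mathbf N)-\chi\log(1+L)$. Under the actual law, we get
$$\mathrm{KL}(\mathbf N\|\mathrm{Po}^{\otimes3R})\le2R\ell+\mathbb E\log\Lambda(\mathbf N)\le4R\ell+4R\ell\log(1+L).$$

The blocks $O_r=(N^r,W^r,\tilde W^r)$ are exchangeable. So the numbers $I(O_r;O_1,\ldots,O_{r-1})$ are nondecreasing in $r$. Their sum is at most the last bound. With $W=(W^r,\tilde W^r)_{2\le r\le R/2+1}$, it follows that $I(N;W)\le CL\ell$.

*Step 2: resampling.* Draw $N^*$ from the conditional law of $N$ given $W$, independently of everything else given $W$. Then $(N^*,W)$ has the law of $(N,W)$, and
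$$I(Z^+,\omega,W;N^*)=I(N;W)\le CL\ell.$$
Let $\bar W$ be the average of $W^2,\ldots,W^{R/2+1}$. Then
$$\mathbb E\bar W(V^*)=\mathbb E\bar W(V)=\mathbb E(\mu+\tilde\nu)(V).$$

For a fixed set $F$, given $(Z^+,\omega)$, the variable $(R/2)\bar W(F)$ is a sum of independent Poisson and Bernoulli variables. Apply (4.1) against the law that makes $N^*$ independent of $(Z^+,\omega,W)$. For $0<x\le1$, this gives
$$|\mathbb E\bar W(V^*)-\mathbb E(\mu+\tilde\nu)(V^*)|\le x\,\mathbb E(\mu+\tilde\nu)(V^*)+\frac{CL\ell}{xR}.$$
Take $x=\xi$, and use $\mathbb E\mu(V^*)=\mathbb E\mu(V)$. This proves the bound for $\tilde\nu$. The same argument with $\tilde W^r$ proves the bound for $1_B\mu$. □

**LEMMA 4.** *If $c_0$ is small enough, then*
$$\mathbb EN(\sigma)\ge\mathbb E\nu(A)-\min\{\beta,\mathbb E\nu(B)\}-4\kappa\beta-C\eta k-\eta^3\ell.$$

PROOF. Let $\Delta$ denote a quantity bounded by $CL\xi\ell$, which may change from line to line.

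*The set $A$.* Put $\alpha=\mathbb E(d\tilde\nu/d\mu\mid N)$ and $\alpha_A=\mathbb E(1_A\,d\tilde\nu/d\mu\mid N)$. For $F=A$, the ratio in (4.13) is at least
$$\frac{\alpha_A}{\alpha_A+\eta^2(1+\alpha)}\ge(1-3\eta^2)\alpha_A-2(\alpha-1)_+.$$
Indeed, the right side is negative if $\alpha>2$. If $\alpha\le2$, the left side is at least $(1-3\eta^2)\min(\alpha_A,1)$.

The set $V=\{\alpha>1\}$ is a function of $N$, and $\mathbb E\mu(V)\le k$. By Lemma 3 and (4.5),
$$\mathbb E\int(\alpha-1)_+\,d\mu=\mathbb E(\tilde\nu-\mu)(V)\le\mathbb E(\nu-\mu)(V^*)+\Delta\le\Delta.$$
With (4.12), this gives $\mathbb EN(A)\ge\mathbb E\nu(A)-3\eta k-\Delta$.

*The set $B$.* Now let $V=\{\mathbb E(1_{B^c}\lambda\mid N)<\eta\}$. Then
$$\mathbb E(\mu+\tilde\nu)(V\setminus B)\le\eta\,\mathbb E\mu(V),\quad\text{so that}\quad\mathbb E\mu(V)\le2\beta.\tag{4.14}$$
Outside $V$, the ratio in (4.13) for $F=B$ is at most $\eta\,\mathbb E(1_B\lambda\mid N)$. Hence
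$$\mathbb EN(B)\le\mathbb E\mu(V)+\eta k\le\mathbb E\mu(V\cap B)+3\eta k.$$
Clearly $\mathbb E\mu(V\cap B)\le\beta$. On the other hand, use in turn Lemma 3, (4.8), (4.12), Lemma 3 again and (4.14):
$$\begin{aligned}\mathbb E\mu(V\cap B)&\le\mathbb E\mu(V^*\cap B)+\Delta\le\mathbb E\nu(V^*\cap D)+4\kappa\beta+\Delta\\&\le\mathbb E\tilde\nu(V^*)+4\kappa\beta+\Delta\le\mathbb E\tilde\nu(V)+4\kappa\beta+\Delta\\&\le\mathbb E\nu(B)+2\eta\beta+4\kappa\beta+\Delta.\end{aligned}$$
Subtract the bound for $B$ from the bound for $A$, and choose $c_0$ so that the terms $\Delta$ total at most $\eta^3\ell$. □

PROOF OF THEOREM 3. The factor $e^{s_j/T_j}$ is at most 1 on $B_{j+1}$ and at least 1 elsewhere, and $\lambda\ge1$. So (4.13) gives $\mathbb E_jN(B_{j+1})\le k_{j+1}$.

The law $\rho_j$ is feasible at level $j+1$, and $H_{j+1}(\rho_j)\le H_j$ because $G_{j+1}\ge G_j$. Inserting $\rho_j$ in (4.10) gives
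$$\Psi_{j+1}-\Psi_j\ge w_j\big[(1-\eta)\mathbb E_jN(\sigma_j)+\eta^3H_j\big]-\eta w_{j+1}k_{j+1}.$$
Also $\Psi_0=0$, and
$$\mathbb E_JN(t')=\Psi_J+T_JH_J+(1-\eta)w_J\mathbb E_JN(\sigma_J).$$
Sum over $j$, using $H_J\ge-k_J$:
$$\mathbb E_JN(t')\ge\sum_{j=0}^Jw_j\big[(1-\eta)\mathbb E_jN(\sigma_j)+\eta^3H_j-2\eta k_j\big].$$

The term $\eta^3H_j$ cancels the error $\eta^3\ell_j$ in Lemma 4, up to $2\eta^3k_j$. Therefore
$$\mathbb E_JN(t')\ge\mathbb E\nu(t'_+)-\min\{\mathbb E\mu(t'_-),\mathbb E\nu(t'_-)\}-4\kappa\,\mathbb E\mu(t'_-)-C\eta\sum_jw_jk_j.$$
Since $t\ge t'$, (4.7) and (4.9) give (4.6) with $C\kappa$ in place of $\kappa$. □

PROOF OF THEOREM 2. It suffices to take $\kappa\le1/2$ and prove (2.2) with $C\kappa$ in place of $\kappa$.

*Step 1: reduction to finite sets.* Enumerate $\mathcal F$ as $f_1,f_2,\ldots$. By Jensen's inequality, $F=\sup_ff$ satisfies $PF\le nS$, so $F$ is integrable. Fix a sample and $\epsilon>0$. By Dickson's lemma, the set of vectors
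$$\big(\lfloor(F-f)(Y_i)/\epsilon\rfloor\big)_{i\le m},\qquad f\in\mathcal F,$$
has finitely many minimal elements. Hence $\sup_f\min_{j\le q}P_m(f-f_j)_+\to0$ almost surely as $q\to\infty$. It is dominated by $P_m(F-f_1)$, so it also tends to zero in mean.

We may therefore assume that $\mathcal F$ is finite. Replace its members by their conditional expectations on a fine finite partition. This changes them arbitrarily little in $L_1(P)$ and preserves the bound $S$. So we may also assume that $\mathcal Y$ is finite and that $P$ charges every point.

*Step 2: duality.* Put $L=1/\kappa$. Let $z=(x,f)$ range over $\mathcal Y^m\times\mathcal F$, and let $P_x$ be the empirical measure of $x$. For a family $(u_z)$ with a chain, define
$$\alpha(z)=Pu_z+L\Gamma_m(z)+LP(f-u_z)_+,\qquad d(z)=LP_x(f-u_z)_+.$$
Let $\mathcal D$ be the set of pairs $(\pi,\pi')$ such that $\pi$ is a probability distribution, $0\le\pi'\le\pi$ and $\sum_f\pi'(x,f)\le P^m(x)$ for all $x$. We claim that some chain satisfies
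$$\pi(\alpha)+\pi'(d)\le S':=(1+C\kappa)S\qquad\text{for all }(\pi,\pi')\in\mathcal D.\tag{4.15}$$

The pairs of vectors that dominate some $(\alpha,d)$ form a convex set, and $\mathcal D$ is compact and convex. By the minimax theorem, it suffices to treat one pair $(\pi,\pi')$ at a time.

Let $Z\sim\pi$ and $\vartheta=d\pi'/d\pi$. Let $\|u\|$ be the infimum of $\mathbb E\Gamma_m(Z)$ over chains for $u$. This is a seminorm. The quantity to be bounded is
$$\inf_u\ \max_{0\le Q_z\le L(P+\vartheta(z)P_x)}\big\{\mathbb EQ_Zf-\mathbb E(Q_Z-P)u_Z+L\|u\|\big\}.$$
Exchange the infimum and the maximum. The inner infimum is $-\infty$ unless
$$|\mathbb E(Q_Z-P)u_Z|\le L\|u\|\qquad\text{for all }u,\tag{4.16}$$
in which case it equals $\mathbb EQ_Zf$. So it remains to show that (4.16) implies $\mathbb EQf\le(1+C\kappa)S$, where $Q=Q_Z$.

*Step 3: coupling.* Write $Q_z=Lw_z\,(P+\vartheta(z)P_x)$, where $w_z$ is a function with values in $[0,1]$. Put $n_1=n/\kappa^2$ and $\mu=n_1P$. Let $X_1,\ldots,X_m$ be the coordinates of $x$. Adjoin to $Z$ an independent sample $X_{m+1},\ldots,X_{2m}$ from $P$, and call the result $Z'$. Define
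$$p_i=\frac{Ln_1}m\,\vartheta(Z)\,w_Z(X_i)\quad(i\le m),\qquad p_i=\frac{Ln_1}m\,w_Z(X_i)\quad(i>m).$$
Then $\mathbb E(\nu\mid Z)=n_1Q$.

Since $\vartheta\le1$ and $\vartheta\pi$ has $x$-marginal at most $P^m$, (4.4) holds with $2L$ in place of $L$. To check (4.5), let $V$ be a random set and let $b\ge1$. By (4.16) and (4.3),
$$|\mathbb E(Q-P)(V)|\le L\{\mathbb EP(V)/b+bI(Z;V)/m\}.$$
By (4.2), applied to the added sample given $Z$,
$$|\mathbb E(\nu/n_1-Q)(V)|\le L\{\mathbb EP(V)/b+bI(Z';V\mid Z)/m\}.$$
With $b=(m/n_1)^{1/2}$, these give (4.5) for $Z'$ with $\zeta=2L(n_1/m)^{1/2}$. The assumption on $m$ makes $\zeta$ small enough for Theorem 3, and $p_i\le\zeta$.

Take $h=h_f$ from Lemma 1, and apply Theorem 3 to $t=f-h$. Split the points of $N$ into blocks of size $n$, and complete the last block with fresh points. This shows that $\mathbb EN(f)\le(n_1+n)S$. By (4.2), $\mathbb EN(h)/n_1\ge\mathbb EPh-C\kappa S$. So (4.6) gives
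$$(1-\kappa)\mathbb EQt_+-\min\{\mathbb EQt_-,\mathbb EPt_-\}-\kappa\,\mathbb EPt_-\le S-\mathbb EPh+C\kappa S.$$

Now $|\mathbb EPh|\le\mathbb EP|t|\le CS$. Bounding the minimum by its second entry shows that $\mathbb EQt_+\le CS$. Bounding it by its first entry then shows that
$$\mathbb EQt\le S-\mathbb EPh+C\kappa S.$$
By (4.16), $\mathbb EQh\le\mathbb EPh+CL(n/m)^{1/2}S$. Adding the last two bounds gives $\mathbb EQf\le(1+C\kappa)S$, which proves (4.15).

*Step 4: the brackets.* Since $Pf=0$, we have $Pu_z+LP(f-u_z)_+\ge0$. In (4.15), take $\pi$ to be a point mass and $\pi'=0$. This gives $Pu_z\le S'$ and $\Gamma_m(z)\le\kappa S'$ for every $z$.

Next take $\pi=\pi'$ to be the law of $(X,f)$, where $X\sim P^m$ and $f$ maximizes $d(X,\cdot)$. This gives
$$\mathbb E\max_f\min_zP_m(f-u_z)_+\le\kappa S'.$$

Add nonnegative constants to the $u_z$ so that they all have mean $S'$, and fix one of them, $u_0$. By (4.2), the class $\mathcal G=\{u_z-u_0\}$ satisfies $\mathbb E\max_{\mathcal G}|P_mg|\le2\kappa S'$. Apply (F2), and put $\mathcal U=u_0+\mathcal G_1$, keeping only those members of $\mathcal G_1$ that are used in the decomposition. Discarding the parts in $\mathcal G_2$ changes the means and the bracketing error by at most $C\kappa S$. This proves (2.2).

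For the last assertion, fix any $f$ in the original class. The map $u\mapsto(f-u)_+$ is a pointwise contraction. Hence (F1) and (2.2) give
$$\min_uP(f-u)_+\le\mathbb E\min_uP_m(f-u)_++C\mathcal J_m(\mathcal U)\le C\kappa S.\qquad\square$$

PROOF OF THEOREM 1. Put $\hat K_n(\theta)=L_n(\theta_n)-L_n(\theta)$ and
$$\Xi_n=\sup_{\theta\in\Theta_n}\frac{K_n(\theta)}{\delta_n+\hat K_n(\theta)_+}.$$
By choosing $\hat\theta_n$ to nearly attain this supremum, one sees that (1.2) is equivalent to $\Xi_n=O_{\mathbb P}(1)$.

(a) By Conditions B2 and B3 and (F1), $\mathbb E\max_u|(P_n-P)u|\le C\varepsilon$. Let $\varepsilon\le c/4$. By Conditions B1 and B4, with probability at least $1-\varepsilon-C\varepsilon/c$ we have $P_nf\le-c/2$ for all $f\in\mathcal F_n(D\delta_n)$. On this event, $\Xi_n\le\max(D,2/c)$.

(b) On the event $\Xi_n\le D_0$, every $f\in\mathcal F_n(2D_0\delta_n)$ satisfies $P_nf\le-1/(2D_0)$. Together with (2.1), this shows that there is $c_1\in(0,1]$ with the following property. For every $v>0$ there is $D$ such that, for large $n$, the mean zero class $\mathcal G=\{0\}\cup(\mathcal F_n(D\delta_n)+1)$ satisfies
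$$\sup_gP\min(g^2/n,|g|)\le v,\qquad\mathbb P(\sup_gP_ng>1)\le v,\qquad\mathbb P(\sup_gP_ng>1-c_1)\le\tfrac12.$$
Take $v\le c_1/200$. Splitting $g$ at $|g|=n$ shows that any sum of at most $n$ terms $g(Y_i)$ has mean absolute value at most $3nv^{1/2}$.

*Step 1: the upper tail.* Let $\Omega=\{\sup_gg>2n\}$ and $q=P(\Omega)$. For $y\in\Omega$, choose $g_y$ with $g_y(y)>2n$. Consider the events
$$\Big\{Y_i\in\Omega,\ \sum_{j\ne i}g_{Y_i}(Y_j)\ge-n\Big\},\qquad i\le n.$$
Each has probability between $q/2$ and $q$, and each implies $\sup_gP_ng>1$. Any two occur together with probability at most $q^2$. The second moment inequality gives $v\ge nq/(4+4nq)$, so $nq\le8v$.

*Step 2: a bound in expectation.* Put $g^\circ=g\wedge2n-P(g\wedge2n)$. Then
$$g\wedge2n\le g^\circ\le\min(g+v,3n),\qquad P|g^\circ-g|\le2v.$$
Let $\Sigma_k=\sup_gn^{-1}\sum_{i\le k}g^\circ(Y_i)$ and $\Sigma^*=\max_{k\le n}\Sigma_k$.

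At the first $k$ with $\Sigma_k>3$, select a function that witnesses this inequality. Its remaining terms sum to at least $-n$ with conditional probability at least $1/2$, and in that case $\sup_gP_ng>1$. Hence $\mathbb P(\Sigma^*>3)\le2v$.

The upward jumps of $\Sigma_k$ are at most 3. Restarting the sums at the first passage above $x\ge0$ therefore gives $\mathbb P(\Sigma^*>x+6)\le2v\,\mathbb P(\Sigma^*>x)$. It follows that $\mathbb E(\Sigma^*-3)_+\le24v$, and so
$$\mathbb E\Sigma_n\le1+v-c_1/2+2v+24v\le1-c_1/3.$$

*Step 3: the conditions.* Apply Theorem 2 to $\{g^\circ\}$ with $S=1-c_1/3$ and $m\ge Mn$, where $M\ge(2/\kappa)^C$. Since $0\in\mathcal G$, some bracket $u_0$ has $P(u_0)_-\le C\kappa$. Replace each bracket $u$ by
$$u'=u\wedge3n+(u_0)_--1.$$
This does not increase $\mathcal J_m$, and $Pu'\le-c_1/3+C\kappa$. For small $\kappa$, Conditions B1 and B3 therefore hold with $c=c_1/4$.

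The function $u_0'+1$ takes values in $[0,3n]$ and has mean at most 1. Every other $u'$ differs from $u_0'$ by at most $\kappa m^{1/2}$ in $L_2(P)$ and by at most $\kappa m$ in $L_\infty$. This gives Condition B2 for small $\kappa$ and large $M$.

Outside $\Omega$, the function $f=g-1$ satisfies $(f-u')_+\le(g^\circ-u)_+$. For $m\le2Mn$, the probability in Condition B4 is thus at most $16Mv+\kappa/\varepsilon$. Choose $\kappa$, then $M$, then $v$, to make this at most $\varepsilon$.

Finally, each $f$ has a bracket with $P(f-u')_+\le C\kappa+v\le1/2$. For this bracket,
$$P|f-u'|=P(u'-f)+2P(f-u')_+\le2.\qquad\square$$

PROOF OF COROLLARY 1. Given a large $m$, apply Theorem 1(b) with $n=\lfloor m/M\rfloor$. For a suitable constant $D'$, we have $\mathcal F_m(D'\delta_m)\subset\mathcal F_n(D\delta_n)$. □
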